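# THE PRICE OF CONTINUITY IN THE MULTI-SOURCE WEBER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of the multi-source Weber problem with $k$ facilities and $m$ demand points in $\mathbb R^n$ is a Lipschitz function of the data, but the optimal facilities may jump. We ask how many facilities, each a continuous function of the demand points, are needed to stay within a constant factor of that value for all data. If the factor may depend on $m$ and on the weights, the answer is exactly $\min\{m,2^{k-1}\}$. If the facilities must also be independent of the numbering of the demand points, then $n(2^{k-1}-1)+1$ of them suffice, and as many are necessary whenever $2^{k-1}$ divides $m$. Both numbers are attained by Lipschitz maps. For equal weights, fixed $n$ and $k\ge2$, and a prescribed factor $C$ and Lipschitz constant $L$, both large enough in terms of $n$ and $k$, the least number of facilities is of order $1+\log m/\log(CL)$.

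*2020 Mathematics Subject Classification.* 90B85, 90C31, 54C65, 55M20.

*Key words and phrases.* Multi-source Weber problem, continuous selection, Lipschitz continuity, mobile facility location, Borsuk–Ulam theorem.

## 1. Introduction

Suppose that $m$ weighted demand points lie in a Euclidean space. The *multi-source Weber problem* (MWP for short), or Euclidean $k$-median problem, asks for $k$ facilities minimizing the weighted sum of the distances from the demand points to their nearest facilities.

Cuong, Wen, Yao and Yen [4] began the stability analysis of the MWP. At data with pairwise distinct demand points, they proved that the optimal value function is locally Lipschitz and that the global solution map is upper semicontinuous. Extensions to generalized Weber problems appear in [8, 13]. Two examples in [4] show what can go wrong. The solution map need not be lower semicontinuous [4, Example 4.2]. When demand points coincide, an optimal facility may be idle, and its position is then arbitrary [4, Example 4.3].

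An idle facility is no longer free if it has to move continuously, since it must be on hand wherever a multiple demand point may split. This suggests the following question: *How many facilities, each depending continuously on the data, are needed to keep the cost within a constant factor of the optimal cost of $k$ facilities?* We obtain three answers.

- For arbitrary weights, with a factor that may depend on $m$ and the weights, the least number is $\min\{m,2^{k-1}\}$ in every dimension (Theorems 3.1 and 4.1). So, if $m\le 2^{k-1}$, nothing is more economical than giving every demand point its own facility.
- If, in addition, the facilities must not depend on the numbering of the demand points, the dimension $n$ enters. The least number is at most $n(2^{k-1}-1)+1$, with equality when $2^{k-1}$ divides $m$ (Theorems 3.1 and 4.1).
- For equal weights and fixed $n$ and $k\ge2$, the least number compatible with a sufficiently large factor $C$ and speed limit $L$ is of order $1+\log m/\log(CL)$. With $O(\log m)$ facilities of bounded speed, the factor can even be $1$ (Theorem 5.1).

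The closest earlier work concerns mobile facility location with exactly $k$ facilities. Bounded-speed approximations of the $1$-median are given in [1, 6]. Durocher [5] showed that the $2$-median and the $3$-center admit no approximation with uniformly bounded speed and factor. Our results measure how many facilities remove this obstruction for the MWP, and show that continuity alone already forces exponentially many. To our knowledge, these numbers have not been determined before.

Two related models avoid the obstruction. In [10], centers may move arbitrarily fast along a given trajectory, so they are not functions of the data. Kovalev [12] constructs Lipschitz retractions onto the sets of at most $k$ points in the Hausdorff metric. A point of a set can split in two, whereas a facility cannot.

Several tools are borrowed. The repeated halving in Section 3 recalls configurations used to study the topological complexity of root finding [19], and the Borsuk–Ulam step is the count behind the multiple Borsuk numbers of a ball [11]. Section 4 uses the Fulton–MacPherson compactification [7] in coordinates like those of [18], the single-linkage ultrametric [3], and coverings in general position in the spirit of Ostrand [17]. Section 5 uses a variant of the radii of Mettu and Plaxton [16], and multiscale grids as in [9].

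Section 2 fixes the notation. Lower bounds for continuous facilities are proved in Section 3 and matched in Section 4. Section 5 treats constants that do not depend on $m$, and Section 6 states two open questions.

## 2. Preliminaries

The Euclidean norm is denoted by $\|\cdot\|$, and $\bar B(y,\rho)$ is the closed ball with center $y$ and radius $\rho$. We put $\operatorname{dist}(y,\emptyset)=+\infty$. An $\eta$-*net* of a set is a subset that comes within distance $\eta$ of each of its points.

### 2.1. The multi-source Weber problem and location rules

Let $1\le k\le m$ and $I=\{1,\dots,m\}$, and fix positive weights $s_1,\dots,s_m$. For data $a=(a^1,\dots,a^m)\in\mathbb R^{nm}$ and any number $K$ of facilities $x=(x^1,\dots,x^K)\in\mathbb R^{nK}$, put
$$f(x,a)=\sum_{i\in I}s_i\min_{1\le j\le K}\|a^i-x^j\|.$$
The optimal value of the MWP is
$$v(a)=\min\{f(x,a)\mid x\in\mathbb R^{nk}\}.$$
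The minimum is attained, because projecting the facilities onto the convex hull of the demand points increases none of the distances. Demand points may coincide. The set $Z=\{a\mid v(a)=0\}$ consists of the data with at most $k$ distinct components. We measure perturbations by
$$\Delta(a,b)=\max_{i\in I}\|a^i-b^i\|.$$

**Definition 2.1.** A *rule with $K$ facilities* is a map $x(\cdot):\mathbb R^{nm}\to\mathbb R^{nK}$.

(a) It has *ratio* $C$ if $f(x(a),a)\le C\,v(a)$ for all $a$.

(b) It has *speed* $L$ if $\|x^j(a)-x^j(b)\|\le L\Delta(a,b)$ for all $j$, $a$, $b$.

(c) It is *symmetric* if each $x^j(a)$ is unchanged when $a^1,\dots,a^m$ are permuted.

**Remark 2.2.** Data with pairwise distinct components are dense, and $f$ and $v$ are continuous. Hence a rule of bounded speed and finite ratio that is defined only on such data extends to $\mathbb R^{nm}$ with the same constants.

### 2.2. Three standard tools

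**(T1)** A continuous odd map from the unit sphere of $\mathbb R^n$ to $\mathbb R^p$, where $p\le n-1$, has a zero (the Borsuk–Ulam theorem; see [14]).

**(T2)** If $\varphi$ is a real $L$-Lipschitz function on a nonempty subset $Y$ of $(\mathbb R^{nm},\Delta)$, then $a\mapsto\inf_{b\in Y}\big(\varphi(b)+L\Delta(a,b)\big)$ is an $L$-Lipschitz extension of $\varphi$ [15]. The extension is permutation invariant if $Y$ and $\varphi$ are.

**(T3)** Closures and semialgebraic images of a semialgebraic set $W$ are semialgebraic and have dimension at most $\dim W$. If $\psi:W\to\mathbb R$ is continuous and semialgebraic, then $\dim\psi^{-1}(\rho)\le\dim W-1$ for all but finitely many $\rho$ [2, Sections 2.8 and 9.3]. Here a set of negative dimension is empty.

## 3. Lower bounds for continuous rules

We first show that the number of facilities waiting at a multiple demand point doubles with each splitting that must be anticipated.

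**Theorem 3.1.** *Let $x(\cdot)$ be a continuous rule with $K$ facilities and a finite ratio.*

(a) *One has $K\ge\min\{m,2^{k-1}\}$.*

(b) *If the rule is symmetric and $2^{k-1}$ divides $m$, then $K\ge n(2^{k-1}-1)+1$.*

*Proof.* Let $\bar a=(p,\dots,p)$, and let $U$ be an open $\Delta$-ball centered at $\bar a$. Call a continuous map $x(\cdot):U\to\mathbb R^{nK}$ *$k$-exact* if, whenever $a\in U$ has at most $k$ distinct components, each $a^i$ is one of the points $x^j(a)$. A continuous rule with a finite ratio is $k$-exact.

Let $N$ be the number of indices $j$ with $x^j(\bar a)=p$. We prove by induction on $k$, for all $m\ge1$ and all $k$-exact maps, that $N$ satisfies the bounds in (a) and (b). If $k=1$ or $m=1$, the assertion is $N\ge1$, which is clear.

Let $k,m\ge2$. After shrinking $U$, a facility with $x^j(\bar a)\ne p$ coincides with no demand point anywhere on $U$. We discard these facilities, so that $K=N$.

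Fix a small $\varepsilon>0$. For a unit vector $u$, let $a(u)\in U$ have its first $\lceil m/2\rceil$ components at $p+\varepsilon u$ and the others at $p-\varepsilon u$. Freezing one group gives a $(k-1)$-exact map of the other group, and this map is symmetric if $x(\cdot)$ is. So the induction hypothesis applies at both points $p\pm\varepsilon u$. In case (a) it yields
$$N\ge\min\{\lceil m/2\rceil,2^{k-2}\}+\min\{\lfloor m/2\rfloor,2^{k-2}\}=\min\{m,2^{k-1}\}.$$

In case (b), both groups have $m/2$ members, so $x(a(-u))=x(a(u))$. Hence the functions $\varphi_j(u)=\langle x^j(a(u))-p,u\rangle$ are odd. Put $N'=\min\{N,n-1\}$. By (T1), there is a unit vector $u$ with $\varphi_j(u)=0$ for all $j\le N'$. These $N'$ facilities lie at neither of the points $p\pm\varepsilon u$. Therefore
$$N\ge N'+2\big(n(2^{k-2}-1)+1\big).$$
In particular $N'<N$, so $N'=n-1$ and $N\ge n(2^{k-1}-1)+1$. $\square$

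Thus, if $3\le k<m$, the global solution map of the MWP has no continuous approximate selection, however large a factor is tolerated.

## 4. Lipschitz rules with the least number of facilities

We now show that both bounds of Theorem 3.1 are attained, and by rules of bounded speed.

**Theorem 4.1.** *There is a constant $L=L(n,k)$ such that, for every $m\ge k$ and all positive weights, there exist*

(a) *a rule with $\min\{m,2^{k-1}\}$ facilities, and*

(b) *a symmetric rule with $n(2^{k-1}-1)+1$ facilities,*

*each having speed $L$ and ratio $(1+L)\big(\sum_{i\in I}s_i\big)/\min_{i\in I}s_i$.*

*Proof.* The rule $x(a)=a$ has $m$ facilities, speed $1$ and cost $0$. So in (a) it suffices to construct a rule with $2^{k-1}$ facilities.

We treat the two cases together. Put $d=1$ in case (a) and $d=n$ in case (b). Number the facilities by the set
$$J=\{d,d+1,\dots,d\,2^{k-1}\},$$
which has the required size. The plan is to allocate facilities to the locations of each $a\in Z$ according to the shape of $a$, consistently with all collisions, and then to apply (T2).

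**An extension property.** Let $\Sigma$ be a compact semialgebraic set of dimension at most $D$, on which a finite group $G$ acts freely by linear isometries of the ambient space. Let $\Theta$ be a finite $G$-set, whose elements are called *tasks*, and let $h:\Theta\to J$ be $G$-invariant.

An *allocation* over an invariant set $Y\subset\Sigma$ is a family of relatively open sets $U_{j,\theta}\subset Y$, for $j\in J$ and $\theta\in\Theta$, such that

- $\pi U_{j,\theta}=U_{j,\pi\theta}$ for $\pi\in G$, and $U_{j,\theta}\cap U_{j,\theta'}=\emptyset$ for $\theta\ne\theta'$;
- $U_{j,\theta}=\emptyset$ for $j>h(\theta)$, and $\bigcup_jU_{j,\theta}=Y$ for every $\theta$.

**Claim 1.** *Suppose that*
$$\big|\{\theta'\in\Theta\mid h(\theta')\le h(\theta)\}\big|+D\le h(\theta)-d+1\qquad(\forall\theta\in\Theta).\tag{4.1}$$
*Then every allocation over a closed invariant set $Y\subset\Sigma$, possibly empty, is the trace on $Y$ of an allocation over $\Sigma$.*

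Choose $\eta>0$ such that $\|\pi\beta-\beta\|>3\eta$ for all $\beta\in\Sigma$ and $\pi\ne\mathrm{id}$. Cover $\Sigma$ by finitely many compact sets $X$ of diameter at most $\eta$. The translates of the closed $\eta$-neighborhood of each $X$ in $\Sigma$ are pairwise disjoint.

We process the pairs $(X,\theta)$ in order of nondecreasing $h(\theta)$, and build a finite list of triples $(V_\nu,\theta_\nu,j_\nu)$. Here $V_\nu$ is an open ball of $\Sigma$, and $\bar V_\nu$ denotes the closed ball with the same center and radius. Put
$$O_\nu=G\big(V_\nu\times\{\theta_\nu\}\big),\qquad E_\nu=G\big(\bar V_\nu\times\{\theta_\nu\}\big)\setminus\bigcup_{\mu<\nu}O_\mu,\qquad W_\nu=G\big(\bar V_\nu\setminus V_\nu\big).$$
Let $H_{j,\theta}$ be the compact set of those $\beta$ for which $(\beta,\theta)\in E_\nu$ for some $\nu$ with $j_\nu=j$. We maintain two properties.

(i) $H_{j,\theta}\cap H_{j,\theta'}=\emptyset$ for $\theta\ne\theta'$, $H_{j,\theta}=\emptyset$ for $j>h(\theta)$, and $H_{j,\theta}\cap Y\subset U_{j,\theta}$.

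(ii) Any $e$ of the sets $W_\nu$ meet in a set of dimension at most $D-e$. In particular, no point lies in more than $D$ of them.

Let $(X,\theta)$ be the next pair, and consider the compact set
$$X'=\Big\{\beta\in X\ \Big|\ (\beta,\theta)\notin\bigcup_\nu O_\nu\Big\}.$$
Call $j\in J$ *free at $\beta$* if $j\le h(\theta)$, $\beta\notin Y\setminus U_{j,\theta}$, and $\beta\notin H_{j,\theta'}$ for all $\theta'\ne\theta$. This is an open condition on $\beta$.

Some $j$ is free at each $\beta\in X'$. If $\beta\in Y$, any $j$ with $\beta\in U_{j,\theta}$ is free by (i). If $\beta\notin Y$, count the indices $\nu$ for which $E_\nu$ contains a point $(\beta,\theta')$. At most $D$ of them have $\beta\in W_\nu$. For each of the others, $(\beta,\theta')\in O_\nu\setminus\bigcup_{\mu<\nu}O_\mu$. Then $\theta'$ determines $\nu$, and we have $\theta'\ne\theta$ and $h(\theta')\le h(\theta)$. By (4.1), there are at most $h(\theta)-d$ such indices in all. So one of the numbers $d,\dots,h(\theta)$ is free.

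Cover $X'$ by finitely many open balls $V$, with centers in $X'$ and radii at most $\eta$, such that for each $V$ some $j$ is free throughout $\bar V$. Append the triples $(V,\theta,j)$ to the list. The balls still cover $X'$ if their radii are slightly decreased. Each new set $W_\nu$ is a level set of the distance to the orbit of the center. By (T3), we can therefore choose the radii one after another so as to keep (ii).

Property (i) also persists. By freeness and invariance, the new sets $E_\nu$ are compatible with the old ones and with the sets $U_{j,\theta}$. They are compatible with one another because the translates of the $\eta$-neighborhood of $X$ are disjoint, so that only one task occurs in them over any point of $\Sigma$.

Since $\bigcup_\nu O_\nu\subset\bigcup_\nu E_\nu$, at the end we have $\bigcup_jH_{j,\theta}=\Sigma$ for every $\theta$. Put
$$A_{j,\theta}=U_{j,\theta}\cup H_{j,\theta},\qquad A'_{j,\theta}=(Y\setminus U_{j,\theta})\cup\bigcup_{\theta'\ne\theta}H_{j,\theta'}.$$
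By (i), the closed set $A'_{j,\theta}$ misses $A_{j,\theta}$, and it contains $A_{j,\theta'}$ for every $\theta'\ne\theta$. Hence the open sets
$$\{\beta\in\Sigma\mid\operatorname{dist}(\beta,A_{j,\theta})<\operatorname{dist}(\beta,A'_{j,\theta})\}$$
form an allocation over $\Sigma$ whose trace on $Y$ is the given one. This proves Claim 1.

**Shapes.** Let $P\subset\mathbb N$ have $q$ elements, where $1\le q\le k$. Consider arrays $z=(z_{ip})$ of nonzero vectors of $\mathbb R^d$, indexed by the pairs of distinct $i,p\in P$, of the following kind.

- In case (a), $z$ is an ultrametric: $z_{ip}=z_{pi}>0$ and $z_{ip}\le\max\{z_{il},z_{lp}\}$.
- In case (b), $z_{ip}=c^i-c^p$ for some pairwise distinct points $c^i\in\mathbb R^n$.

These arrays form a semialgebraic cone contained in finitely many linear subspaces of dimension $d(q-1)$. In case (a), this holds because an ultrametric on $q$ points takes at most $q-1$ positive values.

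The *shape* $\sigma(z)$ is the vector with coordinates
$$\omega_{ip}=\frac{z_{ip}}{\|z_{ip}\|},\qquad\tau_{ipl}=\frac{\|z_{ip}\|}{\|z_{ip}\|+\|z_{il}\|}\qquad(i,p,l\in P\text{ distinct}).$$
Let $\Sigma_P$ be the closure of the set of shapes. It is a single point if $q=1$. For $q\ge2$, scale invariance and (T3) show that $\Sigma_P$ is a compact semialgebraic set with
$$\dim\Sigma_P\le d(q-1)-1.\tag{4.2}$$
For $\emptyset\ne S\subset P$, deleting coordinates gives a continuous map $\beta\mapsto\beta|S$ from $\Sigma_P$ to $\Sigma_S$.

Call a bijection $\pi:P\to P'$ *admissible* if it is increasing in case (a), and call every bijection admissible in case (b). By relabeling, $\pi$ induces an isometry $\Sigma_P\to\Sigma_{P'}$.

The group $G$ of admissible permutations of $P$ acts freely on $\Sigma_P$. In case (a) it is trivial. In case (b), given $\beta$, choose $u$ orthogonal to none of the vectors $\omega_{ip}(\beta)$. The relation $\langle u,\omega_{ip}(\beta)\rangle<0$ is a strict linear order on $P$, since it is one for the nearby shapes $\sigma(z)$. A permutation fixing $\beta$ preserves this order, so it is the identity.

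A set $T\subset P$ with $2\le|T|<q$ is *tight* for $\beta\in\Sigma_P$ if $\tau_{ipl}(\beta)=0$ for all distinct $i,p\in T$ and all $l\in P\setminus T$. In that case we put
$$\beta/T=\beta\,\big|\,\big((P\setminus T)\cup\{\min T\}\big).$$
We need three facts.

- Two tight sets are nested or disjoint. Otherwise, take $i\in T\cap T'$, $p\in T\setminus T'$ and $l\in T'\setminus T$. Then $\tau_{ipl}=\tau_{ilp}=0$, whereas $\tau_{ipl}+\tau_{ilp}=1$.
- If $T$ is tight for $\beta$ and $2\le|T\cap S|<|S|$, then $T\cap S$ is tight for $\beta|S$.
- In case (b), keeping another element of $T$ instead of $\min T$ changes $\beta/T$ only by relabeling. Indeed, along shapes tending to $\beta$, one has $c^p-c^l=c^i-c^l+o(\|c^i-c^l\|)$ for $i,p\in T$ and $l\notin T$.

Put $R_q=\{d,\dots,d\,2^{k-q}\}$. One may think of a pair $(i,r)\in P\times R_q$ as facility number $r$ of a cluster hidden at location $i$. The next claim assigns actual facilities to all these pairs.

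**Claim 2.** *There are multifunctions $\Gamma_{\beta,i}:R_q\rightrightarrows J$, defined for all $P$ with $q=|P|\le k$, all $\beta\in\Sigma_P$ and all $i\in P$, with the following properties.*

(P1) *The sets $\Gamma_{\beta,i}(r)$ are nonempty and contained in $\{d,\dots,2^{q-1}r\}$. For fixed $\beta$, they are disjoint for distinct pairs $(i,r)$.*

(P2) *Each set $\{\beta\mid j\in\Gamma_{\beta,i}(r)\}$ is open in $\Sigma_P$.*

(P3) *$\Gamma_{\pi\beta,\pi(i)}=\Gamma_{\beta,i}$ for every admissible $\pi$.*

(P4) *If $T$ is tight for $\beta$ and $t=\min T$, then on $R_q$*
$$\Gamma_{\beta,i}=\begin{cases}\Gamma_{\beta/T,\,i}&\text{if }i\notin T,\\ \Gamma_{\beta/T,\,t}\circ\Gamma_{\beta|T,\,i}&\text{if }i\in T.\end{cases}\tag{4.3}$$

We use induction on $q$. For $q=1$, put $\Gamma_{\beta,i}(r)=\{r\}$. Let $q\ge2$ and $P=\{1,\dots,q\}$. Let $Y_T$ be the closed set on which $T$ is tight, and put $Y=\bigcup_TY_T$.

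Use (4.3) as a definition on $Y_T$. The composition makes sense, because $\Gamma_{\beta|T,i}$ maps $R_q$ into $R_{q-|T|+1}$. Property (P1) is inherited, since $2^{q-|T|}\cdot2^{|T|-1}=2^{q-1}$, and (P2) holds relative to $Y_T$.

The definitions agree on $Y_T\cap Y_{T'}$. To see this, put $t'=\min T'$ and apply (P4) to the smaller index sets.

- Suppose that $T\cap T'=\emptyset$, and put $\gamma=(\beta/T)/T'=(\beta/T')/T$. Both definitions give $\Gamma_{\gamma,t}\circ\Gamma_{\beta|T,i}$ for $i\in T$, $\Gamma_{\gamma,t'}\circ\Gamma_{\beta|T',i}$ for $i\in T'$, and $\Gamma_{\gamma,i}$ otherwise.
- Suppose that $T\subsetneq T'$, and put $\gamma=(\beta|T')/T$. The set $(T'\setminus T)\cup\{t\}$ is tight for $\beta/T$ and has least element $t'$. Both definitions give $\Gamma_{\beta/T',t'}\circ\Gamma_{\gamma,t}\circ\Gamma_{\beta|T,i}$ for $i\in T$, $\Gamma_{\beta/T',t'}\circ\Gamma_{\gamma,i}$ for $i\in T'\setminus T$, and $\Gamma_{\beta/T',i}$ otherwise.

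As the sets $Y_T$ form a finite closed cover of $Y$, (P2) holds relative to $Y$. Formula (4.3) is compatible with admissible relabelings. This follows from (P3) for smaller sets, together with the third fact above in case (b).

We have thus obtained an allocation over $Y$, with
$$\Theta=P\times R_q,\qquad h(i,r)=2^{q-1}r,\qquad U_{j,(i,r)}=\{\beta\in Y\mid j\in\Gamma_{\beta,i}(r)\}.$$
In view of (4.2), condition (4.1) reads
$$q(r-d+1)+d(q-1)-1\le2^{q-1}r-d+1,$$
that is, $q-2\le(2^{q-1}-q)r$. This is true because $r\ge1$ and $2^{q-1}\ge2q-2$. Claim 1 now extends $\Gamma$ to $\Sigma_P$. Transporting it to the other $q$-element sets by admissible bijections completes the induction.

**Construction of the rule.** For $a\in Z$, put
$$P(a)=\{i\in I\mid a^i\ne a^p\text{ for all }p<i\}.$$
In case (b), let $z_{ip}(a)=a^i-a^p$. In case (a), let $z_{ip}(a)$ be the least $\lambda\ge0$ such that $a^i$ and $a^p$ are joined by a chain of demand points with steps of length at most $\lambda$. In both cases, for $a,b\in Z$ and $i,p\in I$,
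$$\tfrac1k\|a^i-a^p\|\le\|z_{ip}(a)\|\le\|a^i-a^p\|,\qquad\|z_{ip}(a)-z_{ip}(b)\|\le2\Delta(a,b).\tag{4.4}$$
Let $\beta(a)\in\Sigma_{P(a)}$ be the shape of this array restricted to $P(a)$.

For each $P$ and $i\in P$, the sets $\{\beta\mid j\in\Gamma_{\beta,i}(d)\}$, $j\in J$, form an open cover of $\Sigma_P$. By (P3), there are finitely many such covers up to isometry, so they have a common Lebesgue number $\eta_0>0$.

Say that $j$ *serves* $i\in P(a)$ at $a$ if $j\in\Gamma_{\beta,i}(d)$ for all $\beta\in\Sigma_{P(a)}$ with $\|\beta-\beta(a)\|<\eta_0$. Every $i\in P(a)$ is served by some $j$.

**Claim 3.** *There is a constant $L_1=L_1(n,k)$ such that, if $j$ serves $i$ at $a\in Z$ and serves $l$ at $b\in Z$, then $\|a^i-b^l\|\le L_1\Delta(a,b)$.*

Deleting the indices outside $P(a)\cup P(b)$ and renumbering the rest increasingly preserves the hypothesis and does not increase $\Delta(a,b)$. So we may assume that $m\le2k$.

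Suppose that the claim fails. Then there are sequences $a_\nu,b_\nu$ satisfying its hypothesis with fixed $m,j,i,l$ and fixed sets $P(a_\nu)=P$, $P(b_\nu)=Q$, such that
$$\rho_\nu:=\|a_\nu^i-b_\nu^l\|>0,\qquad\Delta(a_\nu,b_\nu)=o(\rho_\nu).$$
Passing to a subsequence, we may assume that $\beta(a_\nu)\to\alpha$, that $\beta(b_\nu)\to\alpha'$, and that every quotient $\|a_\nu^p-a_\nu^{p'}\|/\rho_\nu$ has a limit in $[0,+\infty]$. By the definition of serving, $j\in\Gamma_{\alpha,i}(d)$ and $j\in\Gamma_{\alpha',l}(d)$.

Write $p\sim p'$ if the above limit is $0$. This is an equivalence relation, the sequence $b_\nu$ defines the same relation, and $i\not\sim l$. Let $M$ be the set of the least elements of the classes. An index outside $P$, or outside $Q$, is equivalent to a smaller index. Hence $M\subset P\cap Q$.

For distinct $p,p'\in M$, (4.4) gives $\|z_{pp'}(a_\nu)-z_{pp'}(b_\nu)\|=o(\|z_{pp'}(a_\nu)\|)$. So $\alpha|M=\alpha'|M=:\gamma$.

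By (4.4) again, the intersection of a class with $P$ is tight for $\alpha$ whenever it has at least two elements. Collapse these sets one at a time, using (P4). We obtain $j\in\Gamma_{\gamma,\bar\imath}(r)$ for some $r$, where $\bar\imath\in M$ is equivalent to $i$. In the same way, $j\in\Gamma_{\gamma,\bar l}(r')$ for some $r'$, where $\bar l\in M$ is equivalent to $l$. Since $\bar\imath\ne\bar l$, this contradicts (P1) and proves Claim 3.

Let $Z_j$ be the set of $a\in Z$ at which $j$ serves some $i$, and put $x^j(a)=a^i$ there. By Claim 3, $x^j$ is well defined and $L_1$-Lipschitz on $Z_j$. In case (b), $Z_j$ and $x^j$ are permutation invariant by (P3). Extend each coordinate of $x^j$ by (T2), and put $x^j\equiv0$ if $Z_j=\emptyset$.

The resulting rule has speed $L=\max\{1,\sqrt n\,L_1\}$ and is symmetric in case (b). At every $b\in Z$, it places a facility on each demand point.

Finally, let $a$ be arbitrary. Move each $a^i$ to a nearest facility of an optimal solution of the MWP. This gives $b\in Z$ with $\Delta(a,b)\le v(a)/\min_is_i$. Each $b^i$ is a facility of $x(b)$, so each $a^i$ lies within $(1+L)\Delta(a,b)$ of a facility of $x(a)$. Summing with the weights gives the stated ratio. $\square$

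The proof obtains $L$ by compactness and gives no explicit value. In small cases, rules can be written down. By the last paragraph of the proof, a rule of bounded speed has a finite ratio as soon as its cost vanishes on $Z$.

**Example 4.2.** Let $n=1$ and $k=3$. Put $p=\min_ia^i$, $p'=\max_ia^i$ and $w=\max_i\min\{a^i-p,\,p'-a^i\}$. The four facilities $p$, $p+w$, $p'-w$, $p'$ form a symmetric rule of bounded speed whose cost vanishes on $Z$. If $m\ge4$, three continuous facilities do not suffice.

The divisibility assumption in Theorem 3.1(b) cannot simply be dropped.

**Example 4.3.** Let $k=2$ and let $m$ be odd. Let $x^1(a)$ be the coordinatewise median, and put $x^2(a)=\max_ia^i+\min_ia^i-x^1(a)$, again coordinatewise. For $a\in Z$, the first facility is at the location holding most of the demand points, and the second is at the other location, if there is one. So two symmetric facilities suffice. For even $m$, exactly $n+1$ are needed.

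## 5. Rules with speed and ratio independent of $m$

The ratio in Theorem 4.1 grows with $m$. We now determine how many facilities are needed when both constants are prescribed. Logarithms are taken to base $2$.

**Theorem 5.1.** *Let $2\le k\le m$ and $s_1=\dots=s_m=1$. There are constants $C_0,L_0,N_0$, depending only on $n$ and $k$, such that the following hold.*

(a) *Every rule with ratio $C\ge1$ and speed $L\ge1$ has at least $\big\lfloor\log m/\log\lceil32CL\rceil\big\rfloor$ facilities.*

(b) *For all $C\ge C_0$ and $L\ge L_0$, there is a symmetric rule with ratio $C$, speed $L$, and at most $N_0\big(1+\log m/\log(CL)\big)$ facilities.*

(c) *For every $\varepsilon\in(0,1]$, there is a symmetric rule with ratio $\varepsilon$, speed $L_0$, and at most $N_0\,\varepsilon^{-n}\log m$ facilities.*

*Proof.* (a) Put $\lambda=4L$, $\mu=\lceil32CL\rceil$ and $h=\lfloor\log m/\log\mu\rfloor$, and fix a unit vector $u$. For $p=1,\dots,h$, place a group of $\mu^{h-p}$ demand points at $\lambda^pu$. This uses fewer than $\mu^h\le m$ points. Place the rest at the origin, and call the resulting data $a$.

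Let $a_p$ be obtained from $a$ by moving the groups $1,\dots,p-1$ to the origin. Then $\Delta(a,a_p)\le\lambda^{p-1}$. Facilities at $0$ and $\lambda^pu$ give
$$v(a_p)\le\sum_{p<p'\le h}\mu^{h-p'}\lambda^{p'}\le\frac{2\lambda}{\mu}\,\mu^{h-p}\lambda^p\le\frac{\mu^{h-p}\lambda^p}{4C}.$$
Hence some facility of $x(a_p)$ is within $\lambda^p/4$ of $\lambda^pu$. By the speed limit, the same facility of $x(a)$ lies in $\bar B(\lambda^pu,\lambda^p/2)$. These $h$ balls are pairwise disjoint, because $\lambda>3$. This proves (a).

For (b) and (c), let $\mathcal F_k$ be the class of functions $g:\mathbb R^n\to[0,+\infty)$ such that $g\ge\operatorname{dist}(\cdot,X)$ for some nonempty set $X$ of at most $k$ points. We use the uniform distance on $\mathcal F_k$, which may be infinite.

**Claim 4.** *For every $k\ge1$, there are $N\in\mathbb N$ and $\ell\ge1$, depending only on $n$ and $k$, and $\ell$-Lipschitz maps $\xi^1,\dots,\xi^N:\mathcal F_k\to\mathbb R^n$ such that*
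$$\min_j\|y-\xi^j(g)\|\le2\sqrt n\,g(y)\qquad(\forall g\in\mathcal F_k,\ \forall y\in\mathbb R^n).\tag{5.1}$$

Let $g\ge\operatorname{dist}(\cdot,X)$ with $|X|\le k$. For $\nu=1,\dots,n$, put
$$\xi_\nu=\sup_y\big(y_\nu-g(y)\big),\qquad\zeta_\nu=\inf_y\big(y_\nu+g(y)\big),$$
and let $R=\max\{0,\xi_1-\zeta_1,\dots,\xi_n-\zeta_n\}$. Since $\xi_\nu\le\max_{p\in X}p_\nu$ and $\zeta_\nu\ge\min_{p\in X}p_\nu$, these numbers are finite and $R\le\operatorname{diam}X$. The point $\xi=(\xi_1,\dots,\xi_n)$ and the number $R$ are Lipschitz functions of $g$ alone. Moreover $|y_\nu-\xi_\nu|\le R+g(y)$, so
$$\|y-\xi\|\le\sqrt n\,\big(R+g(y)\big)\qquad(\forall y\in\mathbb R^n).\tag{5.2}$$
If $k=1$, then $R=0$ and the single map $\xi$ suffices.

Let $k\ge2$, and fix a finite $\frac1{16}$-net of $\bar B(0,2\sqrt n)$. For each $e$ in the net, put
$$p_e=\xi+Re,\qquad g_e(y)=\max\{g(y),\,8\|y-p_e\|-R/2\}.$$
The map $g\mapsto g_e$ is Lipschitz, and $g_e=g$ on $\bar B(p_e,R/16)$. We check that $g_e\in\mathcal F_{k-1}$. Write $t=\|y-p_e\|$, and note that $g_e(y)\ge4t$ when $t\ge R/8$.

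- Suppose that $\operatorname{dist}(p_e,X)\ge R/4$. For $t\le R/8$, we have $g(y)\ge R/8\ge t$. Hence $g_e\ge\operatorname{dist}(\cdot,\{p_e\})$.
- Otherwise, $R>0$ and some $p\in X$ satisfies $\|p-p_e\|<R/4$. The set $X'=\{p'\in X\mid\|p'-p_e\|<R/2\}$ contains $p$, and it differs from $X$ because $\operatorname{diam}X\ge R$. For $t\le R/8$, every point of $X$ nearest to $y$ belongs to $X'$. For $t\ge R/8$, we have $\|y-p\|\le3t\le g_e(y)$. Hence $g_e\ge\operatorname{dist}(\cdot,X')$.

Take the point $\xi$ together with all the points that the induction hypothesis provides for the functions $g_e$. If $g(y)\ge R$, then (5.2) gives (5.1). If $g(y)<R$, then $\|y-\xi\|\le2\sqrt n\,R$, so $y\in\bar B(p_e,R/16)$ for some $e$. Then $g_e(y)=g(y)$, and (5.1) follows by induction. This proves Claim 4.

For $t\in I$, let $\delta_t(y,a)$ be the $t$-th smallest of the numbers $\|y-a^i\|$. Let $r_t(X,a)$ be the $t$-th largest of the numbers $\operatorname{dist}(a^i,X)$. For a nonempty set $T\subset I$, define
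$$w_T(a)=\min_{1\le|X|\le k}\ \max_{t\in T}\ t\,r_t(X,a),\qquad g_{T,a}(y)=\min_{t\in T}\Big(\delta_t(y,a)+\frac{w_T(a)}t\Big).$$
The first minimum is attained for the same reason as the one defining $v(a)$. Neither quantity depends on the numbering of the demand points.

**Claim 5.** *One has $w_T(a)\le v(a)$, $g_{T,a}\in\mathcal F_k$, and*
$$\sup_y|g_{T,a}(y)-g_{T,b}(y)|\le\Big(1+\frac{\max T}{\min T}\Big)\Delta(a,b).$$

The first inequality holds because $t\,r_t(X,a)\le\sum_i\operatorname{dist}(a^i,X)$. Next, let $X$ attain $w_T(a)$ and let $t\in T$. Among the $t$ demand points nearest to $y$, at least one is within $r_t(X,a)\le w_T(a)/t$ of $X$. Hence $g_{T,a}\ge\operatorname{dist}(\cdot,X)$. The last estimate follows because $\delta_t$ and $r_t$ are $1$-Lipschitz in $a$.

(b) Put $C_0=(18\sqrt n\,k)^2$ and $L_0=\max\{16\ell^2,\,2\ell+6\sqrt n\}$. For $C\ge C_0$ and $L\ge L_0$, the integers
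$$\kappa=\Big\lfloor\frac{C}{9\sqrt n\,k}\Big\rfloor,\qquad\Lambda=\Big\lfloor\frac L{2\ell}\Big\rfloor$$
satisfy $\kappa\Lambda\ge\sqrt{CL}$. For each integer $p\ge0$ with $(\kappa\Lambda)^p\le m$, let
$$T_p=\{t\in I\mid(\kappa\Lambda)^p\le t\le\Lambda(\kappa\Lambda)^p\}.$$
Take as facilities all the points $\xi^j(g_{T_p,a})$. This symmetric rule has at most $N\big(1+2\log m/\log(CL)\big)$ facilities. By Claim 5, it has speed $\ell(1+\Lambda)\le L$.

Consider a nonempty cluster of an optimal solution of the MWP, with facility $c$, size $m_c$ and cost $v_c$. Some $t\in\bigcup_pT_p$ satisfies $t\le\lceil m_c/2\rceil\le\kappa t$. Then
$$\delta_t(c,a)\le\frac{v_c}{m_c-t+1}\le\frac{2v_c}{m_c},\qquad\frac1t\le\frac{2\kappa}{m_c}.$$
By (5.1) and Claim 5, the rule has a facility within $4\sqrt n\,\big(v_c+\kappa v(a)\big)/m_c$ of $c$. Serving the whole cluster from that facility and summing over the clusters, we get
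$$f(x(a),a)\le\big(1+4\sqrt n+4\sqrt n\,k\kappa\big)v(a)\le9\sqrt n\,k\kappa\,v(a)\le C\,v(a).$$

(c) Put $\rho_t(a)=w_{\{t\}}(a)/t=\min_{1\le|X|\le k}r_t(X,a)$. This number is $1$-Lipschitz in $a$ and nonincreasing in $t$. Taking an optimal solution of the MWP for $X$ shows that $\sum_{t\in I}\rho_t(a)\le v(a)$.

Let $\eta=\varepsilon/(2k+2)$. Fix an $\eta$-net of $\bar B(0,6\sqrt n)$ with at most $N_1\varepsilon^{-n}$ points, where $N_1$ depends only on $n$ and $k$. Take as facilities the points
$$\xi^j(g_{\{t\},a})+\rho_t(a)\,e,$$
where $1\le j\le N$, $e$ runs over the net, and $t=1,2,4,\dots$ runs over the powers of $2$ in $I$. This symmetric rule has speed $2\ell+6\sqrt n\le L_0$ and at most $2NN_1\varepsilon^{-n}\log m$ facilities.

Fix such a $t$, and let $X$ attain $\rho_t=\rho_t(a)$. At most $t-1$ demand points lie outside the balls $\bar B(p,\rho_t)$, $p\in X$. At most $k(t-1)$ lie in those of the balls that contain fewer than $t$ demand points. Every other demand point $y$ satisfies $\delta_t(y,a)\le2\rho_t$, and hence $g_{\{t\},a}(y)\le3\rho_t$. By (5.1), all but at most $(k+1)(t-1)$ demand points are therefore within $\eta\rho_t$ of a facility.

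Given $i\in I$, let $t$ be the largest power of $2$ not exceeding $\lceil i/(k+1)\rceil$. Then $(k+1)(t-1)<i$ and $t\ge\lceil i/(2k+2)\rceil$. So the $i$-th largest distance from a demand point to its nearest facility is at most $\eta\,\rho_{\lceil i/(2k+2)\rceil}$. Summing over $i$ gives
$$f(x(a),a)\le\eta(2k+2)\sum_{t\in I}\rho_t\le\varepsilon\,v(a).$$
It remains to take $N_0=2N\max\{1,N_1\}$. $\square$

**Remark 5.2.** Under the assumptions of Theorem 5.1, part (a) shows that a rule with $K$ facilities, ratio $C\ge1$ and speed $L\ge1$ satisfies $33\,CL\ge m^{1/(K+1)}$. Thus the ratio in Theorem 4.1 must grow at least like a power of $m$, although the speed there does not depend on $m$.

## 6. Conclusions

The discontinuity of the solutions of the MWP can be removed by adding facilities, and we have determined how many are needed. With constants allowed to depend on $m$ and the weights, the number is exactly $\min\{m,2^{k-1}\}$. For symmetric rules it is $n(2^{k-1}-1)+1$ when $2^{k-1}$ divides $m$. For equal weights, fixed $n$ and $k\ge2$, and fixed, sufficiently large speed and ratio, it is of order $\log m$.

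Two questions remain open.

**(Q1)** *What is the least number of facilities of a continuous symmetric rule with a finite ratio when $2^{k-1}$ does not divide $m$?*

**(Q2)** *How fast must the speed $L(n,k)$ in Theorem 4.1 grow with $n$ and $k$?*
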